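\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=red,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\X}{\bm{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Four points suffice for noise-robust uniformity testing on high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model-free testing of uniformity on the unit sphere of $\R^p$. We propose a test that projects the data onto chords, and compare it with rotation-invariant tests that know the alternative but see the standardized inner products with a fixed amount of Gaussian noise. For every alternative and every dimension, if such a test has advantage $\Delta$ on $m$ points, then the chord test succeeds with $e^{O(m)}\Delta^{-11}$ points. It thus matches, up to a polynomial, all U-statistics of bounded order of the noisy inner products. No model-free test can avoid the exponential dependence on $m$. The proof shows that the joint law of the angles among four points controls the noisy angles among any number of points, uniformly in $p$. Three points do not have this property, and two fail even if polynomial losses in $p$ are allowed. Statistical query algorithms fail as well. For $p$ a power of two, we give a problem with a standard Gaussian null, an unknown rotation and any fixed level of Gaussian noise, which is solved from at most $p$ observations in polynomial time but has statistical query complexity $p^{\Omega(\log p/\log\log p)}$.
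\end{abstract}

\tableofcontents

\section{Introduction}

Let $\X_1,\dots,\X_n$ be independent observations from an unknown law $\mu$ on $\Sp=\{x\in\R^p:\|x\|=1\}$, and let $\mu_0$ be the uniform law. We consider the problem
\begin{align}\label{problem}
H_0:\mu=\mu_0\qquad\text{against}\qquad H_1:\mu\neq\mu_0 .
\end{align}
When $p$ is fixed, there are tests that are consistent against every alternative \cite{Gine}. When $p$ grows, the theory has mostly proceeded one model at a time, with three statistics in the leading roles.
\begin{enumerate}
\item {\it The Rayleigh test} uses $\sum_{i<j}\X_i^\top\X_j$. It is optimal against Fisher--von Mises--Langevin alternatives \cite{CPV1}.
\item {\it The Bingham test} uses $\sum_{i<j}(\X_i^\top\X_j)^2$. It is designed for axial alternatives \cite{CPV2}.
\item {\it The packing test} uses $\max_{i<j}|\X_i^\top\X_j|$. See \cite{CFJ} for its null law and \cite{Pham} for detection thresholds in parametric models.
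\end{enumerate}

Jiang and Pham \cite{JP1} found heavy-tailed alternatives against which only the last test is consistent. They combined the three tests and asked for a model-free procedure. In \cite{JP2} they proved that the law of $\X_1^\top\X_2$ characterizes $\mu_0$; a Gaussian analogue appears in \cite{TV}. They also built a test that is consistent when $nd\to\infty$, where $d$ is the Kolmogorov distance between the laws of $\X_1^\top\X_2$ under $\mu$ and under $\mu_0$. This condition gives the minimax rate in three parametric models. How $d$ relates to the difficulty of an arbitrary alternative was left open.

Adding a statistic for each new family of alternatives raises an obvious question. Does the process end? In other words, is there one test that detects whatever a test tailored to the alternative can detect, at a cost that does not grow with the dimension?

We show that there is, provided that the tailored test is rotation invariant and tolerates a small fixed amount of noise in the angles. No assumption is made on $\mu$. We also show that the law of one angle is too little information for this purpose. Our contributions are as follows.

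(i) We prove a dimension-free inequality by which four points control the noisy angles among $m$ points, for every $m$ (Theorem \ref{four}). It is false with three points in place of four (Theorem \ref{three}).

(ii) For any fixed $K$ and $\ve>0$ and all large $p$, we construct an alternative under which the law of $\X_1^\top\X_2$ is within $p^{-K}$ of its null law in total variation, while three points give advantage $p^{-\ve}$ (Theorem \ref{two}). So $1/d$ can exceed the required sample size by any power of $p$.

(iii) We prove a superpolynomial gap between statistical query algorithms and a simple test based on angles (Theorem \ref{sq}). The null is standard Gaussian, the alternative is known up to a rotation, and the gap survives any fixed level of Gaussian noise on the data.

(iv) We propose a model-free test that needs $e^{O(m)}\Delta^{-11}$ observations whenever the noisy angles among $m$ points give advantage $\Delta$ (Theorem \ref{power}). In large dimensions, every model-free test must pay $e^{\Omega(m)}$ (Theorem \ref{price}).

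Several ideas are borrowed. Statement (i) is a spherical counterpart of the theorem of Chung, Graham and Wilson \cite{CGW} that four-cycles force a graph to be quasirandom, and it uses their Cauchy--Schwarz step. The difference is that angles are dependent under $H_0$, so a comparison with independent edges cannot go below an error of order $p^{-1/2}$. Our inequality has no such error term. The test in (iv) is the projection test of \cite{CCF} with a different choice of directions. Directions through two data points are familiar in robust statistics \cite{HRV}.

Section \ref{sec-main} contains (i)--(iii), and Section \ref{sec-test} contains (iv). Section \ref{sec-discuss} discusses limitations and open questions. The proofs are in Sections \ref{sec-proofs} and \ref{sec-two}, and the lemmas they use are in Section \ref{sec-tech}.

\section{Models and main results}\label{sec-main}

\subsection{Two distances from uniformity}

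A rotation-invariant function of $\X_1,\dots,\X_m$ is a function of their inner products. Under $H_0$, each $\sqrt p\,\X_i^\top\X_j$ has variance one. We measure noise on this scale.

\begin{definition}
For $m\ge2$ and $\sigma\geq0$, let
$$\bm G_m^\sigma=\big(\sqrt p\,\X_i^\top\X_j+\sigma g_{ij}\big)_{1\le i<j\le m},$$
where the $g_{ij}$ are i.i.d.\ $N(0,1)$ and independent of the data. We write $\Delta_m^\sigma(\mu)$ for the total variation distance between the laws of $\bm G_m^\sigma$ under $\mu$ and under $\mu_0$, and put $\Delta_m=\Delta_m^0$.
\end{definition}

Thus $\Delta_m^\sigma(\mu)$ is the largest {\it advantage}, that is, power minus size, of a test based on $\bm G_m^\sigma$. This test may depend on $\mu$ and may use unlimited computation.

Some noise is necessary if this is to be a fair benchmark. If $\mu$ is uniform on $M$ randomly chosen points, then $\Delta_2(\mu)=1$, because the inner product takes finitely many values. A test that does not know the points learns nothing until one of them is repeated, and $M$ is arbitrary.

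\begin{definition}
For $v\in\R^p$, put
$$\kappa(v)=\sup_{s\in\R}\big|\mu\{x:v^\top x\le s\}-\mu_0\{x:v^\top x\le s\}\big|.$$
The chord distance of $\mu$ is $\delta(\mu)=\E\,\kappa(\bm V-\bm V')$, where $\bm V,\bm V'$ are independent with law $(\mu+\mu_0)/2$.
\end{definition}

Each end of the chord is a data point or a simulated uniform point, so $\delta(\mu)$ is easy to estimate.

\subsection{Four points suffice}

\begin{thm}\label{four}
For every $\sigma>0$ there is a constant $C_\sigma$ such that, for all $p\ge2$, all $m\ge2$ and all laws $\mu$ on $\Sp$,
$$\Delta_m^\sigma(\mu)\le C_\sigma^m\,\min\{\delta(\mu),\Delta_4(\mu)\}^{1/5}.$$
\end{thm}

The law $\mu$ need not have a density, and the inner products need not satisfy any moment condition. The latter point matters for heavy-tailed alternatives. For the symmetric alternatives of \cite{JP1}, the fourth moment of $\sqrt p\,\X_1^\top\X_2$ is of order $p$.

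\subsection{Fewer points do not suffice}

The number four in Theorem \ref{four} cannot be reduced.

\begin{thm}\label{three}
There are laws $\mu_p$ on $\Sp$ such that, as $p\to\infty$, we have $\Delta_3(\mu_p)\to0$ and $\liminf\Delta_4^\sigma(\mu_p)>0$ for every $\sigma\ge0$.
\end{thm}

The mean and the variance of $\sum_{i<j}h(\X_i^\top\X_j)$ involve at most three points at a time. For uniformly bounded kernels and fixed $n$, neither of them reveals $\mu_p$ in the limit.

One could still hope that the characterization in \cite{JP2} is stable up to powers of the dimension, in the form $\Delta_m^\sigma\le p^{C}\Delta_2^{\,c}$. This is false already for $m=3$.

\begin{thm}\label{two}
Fix $K>0$, $\ve>0$ and $\sigma\ge0$. For all sufficiently large $p$, there is a law $\mu$ on $\Sp$ such that
$$\Delta_2(\mu)\le p^{-K}\qquad\text{and}\qquad\Delta_3^\sigma(\mu)\ge p^{-\ve}.$$
\end{thm}

Since $d\le\Delta_2$, the condition $nd\to\infty$ requires $n\gg p^K$ here. The test of Section \ref{sec-test} is consistent with $n=p^{12\ve}$.

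The difficulty in Theorem \ref{two} is that the bound on $\Delta_2$ forces all moments of $\mu$ of low degree to be very close to those of $\mu_0$. The signal must therefore sit at a high degree, and its effect on the law of one angle must be cancelled to an accuracy far below the errors of normal approximation. We use exponential sums over finite fields to create deviations of either sign at any prescribed even degree above two. A fixed point theorem then balances them exactly.

\subsection{Statistical query algorithms}

A statistical query (SQ) algorithm \cite{Kearns,FGRVX} sees the data only through averages of functions of one point. It adaptively chooses $Q$ measurable functions with values in $[-1,1]$ and receives their expectations up to an adversarial error $\tau$. It {\it solves} a testing problem if both error probabilities are at most $1/3$. We call $Q/\tau^2$ its complexity. Lower bounds in this model are a standard form of evidence that a problem with an unknown rotation is computationally hard \cite{DKS,DKRS}.

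We state the result in the Gaussian setting of that literature. For $\X\sim\mu$ and $\rho\in(0,1]$, let
\begin{align}\label{lift}
\bm Z=\rho R\X+\sqrt{1-\rho^2}\,\bm g,
\end{align}
where $R\sim\chi_p$, $\bm g\sim N(0,I_p)$ and $\X$ are independent. Under $H_0$ we have $\bm Z\sim N(0,I_p)$. Let $\bm Z'$ be an independent copy of $\bm Z$, and let $g$ be a further independent $N(0,1)$ variable.

\begin{thm}\label{sq}
Fix $\rho\in(0,1]$ and $\sigma\ge0$. There are $c,C>0$ with the following property. If $p$ is a power of two and $k\ge2$ is an integer with $k\log k\le c\log p$, then there is a law $\mu$ on $\Sp$ such that:
\begin{enumerate}
\item[(a)] every SQ algorithm that tests $N(0,I_p)$ against the law of $O\bm Z$, with $O$ an unknown orthogonal matrix, has complexity at least $\frac13\big(p/(4k)\big)^k$;
\item[(b)] the laws of $\sqrt p\,\bm Z^\top\bm Z'/(\|\bm Z\|\|\bm Z'\|)+\sigma g$ under $\mu$ and under $\mu_0$ are at Kolmogorov distance at least $k^{-Ck}$.
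\end{enumerate}
\end{thm}

By (b), the Kolmogorov--Smirnov test applied to the angles of disjoint pairs solves the problem in (a) with $n=k^{O(k)}$ observations. For fixed $k$, this number does not depend on $p$. If $k$ is a small multiple of $\log p/\log\log p$, then $n\le p$, while the SQ complexity is $p^{\Omega(\log p/\log\log p)}$.

Superpolynomial gaps between SQ algorithms and efficient algorithms have been obtained through linear algebra over finite fields \cite{Kearns,BKW,FG} and through lattice reduction \cite{ZSWB}. A noise-tolerant failure of the related low-degree heuristic, with a Gaussian scale mixture as the null, is given in \cite{JV}. We know of no earlier superpolynomial gap for SQ algorithms with a standard Gaussian null, an unknown rotation and constant Gaussian noise. There is no conflict with the equivalence theorem of \cite{BBHLS}. That theorem concerns the statistical dimension, which bounds SQ complexity only from below.

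In terms of $n$, the bound in (a) is $p^{\Omega(\log n/\log\log n)}$. Its exponent is optimal up to the factor $\log\log n$.

\begin{prop}\label{sq-upper}
Fix $\sigma>0$ and $m\ge2$. If $\Delta_m^\sigma(\mu)\ge1/n$ for some $n\ge2$, then an SQ algorithm of complexity $p^{C\log n}$ tests $\mu_0$ against the rotations of $\mu$. Here $C$ depends only on $\sigma$ and $m$.
\end{prop}

\section{A model-free test}\label{sec-test}

\subsection{The chord test}

Fix a level $\beta\in(0,1)$ and let $n\ge4$. Put $B=\lfloor n/4\rfloor$ and $n'=n-2B$. Independently for each $i\le2B$, let $\bm V_i=\X_i$ with probability $1/2$, and let $\bm V_i$ be a fresh uniform point otherwise. Let $\widehat\kappa(v)$ be defined as $\kappa(v)$, with $\mu$ replaced by the empirical law of the last $n'$ observations. The {\it chord test} rejects $H_0$ if
$$\max_{1\le b\le B}\widehat\kappa(\bm V_{2b-1}-\bm V_{2b})>\sqrt{\frac{\log(2B/\beta)}{2n'}}.$$
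It consists of $B$ one-dimensional Kolmogorov--Smirnov tests. It involves neither $m$ nor $\sigma$.

\begin{thm}\label{power}
The chord test has size at most $\beta$ for all $n\ge4$ and $p\ge2$. There is $n_0=n_0(\beta)$ such that, for $n\ge n_0$, its power against $\mu$ is at least $1-3\exp(-n^{1/11}/16)$ in each of the following cases, where $\sigma>0$ and $m\geq2$ are arbitrary.
\begin{enumerate}
\item[(a)] $n\ge\big(C_\sigma^m/\Delta_m^\sigma(\mu)\big)^{11}$.
\item[(b)] For some $N\ge m$ we have $n\ge\big(5C_\sigma^m\binom Nm\big)^{11}$, and some U-statistic $T$ of order $m$ of the array $\bm G_N^\sigma$ satisfies
$$|\E_\mu T-\E_{\mu_0}T|^2>\max\{\Var_\mu T,\Var_{\mu_0}T\}.$$
\end{enumerate}
\end{thm}

In (b), $T$ is the average of a kernel $h$ over the subarrays indexed by the $m$-subsets of $\{1,\dots,N\}$. The kernel is invariant under relabeling of the points and is square integrable under both laws. It is otherwise arbitrary and may depend on $\mu$.

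\subsection{The cost of not knowing the alternative}

By Theorem \ref{power}(a), the chord test detects from $e^{O(m)}$ observations every alternative that any test can detect from $\bm G_m^\sigma$. No procedure does essentially better.

\begin{thm}\label{price}
Fix $\sigma>0$ and $\ve\in(0,1)$, and put $c=1/(200(1+\sigma^2))$. Let $m$ be sufficiently large and let $p\ge p_0(m,\sigma,\ve)$. For every test of \eqref{problem} with size at most $\beta$ that uses $n\le e^{cm}$ observations, there is a law $\mu$ with $\Delta_m^\sigma(\mu)\ge1-\ve$ against which the power is at most $\beta+\ve$.
\end{thm}

The test in Theorem \ref{price} sees the data without noise, and it need not be invariant or efficiently computable.

\section{Discussion}\label{sec-discuss}

The chord test answers the question of Section 1 at the level of polynomial equivalence. We have not optimized the exponent $11$, and we report no simulations. Against a known parametric family one should still use the specialized test, which can be combined with ours by a Bonferroni correction.

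Two limitations should be kept in mind. The benchmark in Theorems \ref{four} and \ref{power} has noise on the angles, and we have not proved these theorems for the noise \eqref{lift} on the data. Also, Theorem \ref{two} concerns the law of one angle. It does not say that the test of \cite{JP2} is powerless, since the fluctuations of that statistic depend on more than two points.

Two questions remain. We do not know whether three points suffice once powers of $p$ may be lost. We also do not know whether the factor $\log\log n$ between Theorem \ref{sq} and Proposition \ref{sq-upper} can be removed.

\section{Proofs of the main results}\label{sec-proofs}

The constants $c$ and $C$ may change from line to line. For a law $\nu$ on $\Sp$, write
$$\widehat\nu(\xi)=\int e^{\ii\sqrt p\,\xi^\top x}\,d\nu(x),\qquad\text{and put}\qquad e(\xi)=|\widehat\mu(\xi)-\widehat\mu_0(\xi)|\le2 .$$

\subsection{Proof of Theorem \ref{four}}

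Put $\eta=\min\{\delta(\mu),\Delta_4(\mu)\}$ and $r=m-1$. Let $\bm U_1,\dots,\bm U_r$ be independent with law $\mu_0$.

{\it Step 1: Chords and uniform directions.} We claim that, for $s\in\R$ and $t\in\R^r$,
\begin{align}\label{two-bounds}
\E\,e\big(s(\bm V-\bm V')\big)\le C(1+|s|)\sqrt\eta,\qquad
\E\,e\Big(\sum_it_i\bm U_i\Big)^2\le C(1+\|t\|_1)\sqrt\eta .
\end{align}

We first prove this with $\delta(\mu)$ in place of $\eta$. The first bound follows from Lemma \ref{ks} and Jensen's inequality. For the second, note that $\sum t_i\bm U_i$ has norm at most $\|t\|_1$ and a rotation-invariant law. With probability $1/4$ both ends of the chord are uniform, and then so is its direction. Hence $\E\kappa(\sum t_i\bm U_i)\le4\delta(\mu)$, and we apply Lemma \ref{ks} together with $e^2\le2e$.

We now prove it with $\Delta_4(\mu)$. For $\X,\X'$ independent with law $\mu$,
$$e(\xi)^2=\E\,\mathrm{Re}\Big[\big(e^{\ii\sqrt p\,\xi^\top\X}-\widehat\mu_0(\xi)\big)\big(e^{-\ii\sqrt p\,\xi^\top\X'}-\widehat\mu_0(\xi)\big)\Big].$$
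Take $\xi=s(\bm V-\bm V')$ or $\xi=\sum t_i\bm U_i$. Integrate over the uniform points and over the coins that define $\bm V$ and $\bm V'$. What remains is the expectation of a rotation-invariant function of at most four points drawn from $\mu$. This function is bounded by $4$, and its expectation is zero when $\mu=\mu_0$. Therefore $\E e(\xi)^2\le8\Delta_4(\mu)$ in both cases, and \eqref{two-bounds} follows.

{\it Step 2: Linear combinations of $r$ points.} Let $\bm W_1,\dots,\bm W_r$ be independent, with laws $\nu_i\in\{\mu,\mu_0\}$. Put $\lambda=\mu-\mu_0$. Expanding the square and integrating over the $\bm W_i$ first, we get
$$\E\,e\Big(\sum_it_i\bm W_i\Big)^2=\iint\prod_{i=1}^r\widehat\nu_i\big(t_i(y-y')\big)\,d\lambda(y)\,d\lambda(y').$$
On the right, each characteristic function is evaluated along a chord. Replace the factors $\widehat\nu_i$ by $\widehat\mu_0$ one at a time. All factors have modulus at most one, and $|\lambda|\le\mu+\mu_0$. So the $i$th replacement changes the integral by at most $4\E e(t_i(\bm V-\bm V'))$. After the last replacement, the integral equals $\E e(\sum t_i\bm U_i)^2$. By \eqref{two-bounds},
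$$\E\,e\Big(\sum_it_i\bm W_i\Big)^2\le D(t):=C(r+\|t\|_1)\sqrt\eta .$$
Since $\int D(t)e^{-\sigma^2\|t\|^2}dt\le C^m\sqrt\eta$ with $C=C(\sigma)$, Lemma \ref{smooth} completes the proof. \done

\subsection{Proof of Theorem \ref{three}}

Give each $i\le M$ an independent uniform type $\tau_i=(\tau_{i1},\tau_{i2})\in\{\pm1\}^2$, and put
$$W(\tau_i,\tau_j)=\tfrac12(\tau_{i1}\tau_{j1}-\tau_{i2}\tau_{j2}).$$
Given the types, let $a_{ij}=a_{ji}$, $i<j$, be independent with density $\varphi(s)\big(1+W(\tau_i,\tau_j)\sgn s\big)$, where $\varphi$ is the standard normal density. The integral operator with kernel $W$ annihilates constants, and its nonzero eigenvalues are $\pm1/2$. So $\operatorname{tr}W^3=0$ and $\operatorname{tr}W^4=1/8$. Expanding the product of three densities shows that $a_{12},a_{13},a_{23}$ are i.i.d.\ $N(0,1)$.

For $m\in\{3,4\}$, the average of a bounded function over all subarrays on $m$ distinct indices has variance $O(1/M)$. We can thus fix one realization for each $M$ so that the law of a randomly chosen subarray converges weakly, as $M\to\infty$, to the law of $(a_{ij})_{i<j\le m}$ described above.

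Let $M=M_p\to\infty$ so slowly that $M\le p/2$ and that the matrix with unit diagonal and off-diagonal entries $a_{ij}\sqrt{2/p}$ is positive definite. This matrix is the Gram matrix of unit vectors $x_1,\dots,x_M\in\R^{\lfloor p/2\rfloor}$. Let $\mu_p$ be the law of $(x_I,\bm U)/\sqrt2$, where $I$ is uniform on $\{1,\dots,M\}$ and $\bm U$ is an independent uniform unit vector in $\R^{\lceil p/2\rceil}$. With probability tending to one the indices of $m$ observations are distinct, and then
$$\sqrt p\,\X_i^\top\X_j=\frac{a_{I_iI_j}}{\sqrt2}+\frac{\sqrt p}2\,\bm U_i^\top\bm U_j .$$

The Gram matrix $\Gamma$ of $m$ uniform points on $\Sp$ has density proportional to $(\det\Gamma)^{(p-m-1)/2}$. By Scheff\'e's lemma, its standardized off-diagonal entries converge in total variation to i.i.d.\ $N(0,1)$ variables. So the second terms above converge in total variation to i.i.d.\ $N(0,1/2)$ variables. Convolution with a Gaussian law turns weak convergence into convergence in total variation. For $m=3$ the limit is the same as under $H_0$, which gives $\Delta_3(\mu_p)\to0$.

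In the limit of $\bm G_4^\sigma$, the entries are independent given the types. The sign of entry $(i,j)$ has conditional mean $\theta W(\tau_i,\tau_j)$ for some $\theta=\theta(\sigma)>0$. The product of the signs along a four-cycle therefore has limiting mean $\theta^4/8$. Under $H_0$ its limiting mean is zero. \done

\subsection{Proofs of Theorem \ref{sq} and Proposition \ref{sq-upper}}

{\noindent\bf Proof of Theorem \ref{sq}.} Let $\bm\epsilon$ be the sign vector of Lemma \ref{bch} with length $p$ and parameter $k$. Let $\bm U\sim\mu_0$ be independent of it, and let $\mu$ be the law of
\begin{align}\label{signs}
\X=\big(\epsilon_t|U_t|\big)_{1\le t\le p}.
\end{align}
Independent uniform signs would give $\X\sim\mu_0$. As the signs are $2k$-wise independent, $\mu$ and $\mu_0$ have the same moments up to degree $2k$.

By averaging over $R$ and $\bm g$, a query about $O\bm Z$ becomes a query about $O\X$ with values in $[-1,1]$. So (a) follows from Lemma \ref{sq-lemma}.

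We turn to (b). The vector $\bm Z$ has the law of $(\epsilon_t\zeta_t)_t$, where the $\zeta_t$ are i.i.d., independent of $\bm\epsilon$, and distributed as $\rho|g_1|+\sqrt{1-\rho^2}\,g_2$ for independent $N(0,1)$ variables $g_1,g_2$. We have $\E\zeta_t^2=1$ and $(\E\zeta_t)^2=a:=2\rho^2/\pi$. Put $S=p^{-1/2}\sum_t\epsilon_t\epsilon'_t$. Given the signs, the Berry--Esseen theorem shows that $\bm Z^\top\bm Z'/\sqrt p$ is within Kolmogorov distance $Cp^{-1/2}$ of $N(aS,1-a^2)$.

By Chebyshev's inequality, outside an event of probability $Cp^{-1/3}$ we have
$$\Big|\frac p{\|\bm Z\|\|\bm Z'\|}-1\Big|\le p^{-1/3}\qquad\text{and}\qquad\frac{|\bm Z^\top\bm Z'|}{\sqrt p}\le p^{1/6}.$$
Let $S_*$ have the law of $S$ conditioned on the complement of the event $\mathcal C$ in Lemma \ref{bch}. It follows that, under $\mu$, the statistic in (b) is within Kolmogorov distance $Cp^{-1/6}$ of
$$H=aS_*+\sqrt{1+\sigma^2-a^2}\,g .$$
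In the same way, under $\mu_0$ it is within $Cp^{-1/6}$ of $H_0'=\sqrt{1+\sigma^2}\,g$.

Up to order $2k$, the moments of $S$ are those of a normalized sum of $p$ independent signs. They differ from the standard normal moments by at most $k^{Ck}/p$. The event $\mathcal C$ has probability $p^{-k}$, and on it $S=\pm\sqrt p$. It thus contributes $p^{j-k}$ to $\E S^{2j}$. Hence $S_*$ is symmetric and
$$\E S_*^{2j}=\E g^{2j}-\mathbf 1_{\{j=k\}}+O(k^{Ck}/p),\qquad 1\le j\le k .$$
By the binomial formula, $\E H^{2k}-\E H_0'^{\,2k}=-a^{2k}+O(k^{Ck}/p)$. For small $c$, this has modulus at least $a^{2k}/2$.

Let $d_*$ be the Kolmogorov distance between $H$ and $H_0'$. Lemma \ref{bch} gives $|S_*|\le2k$. So both $\PP(|H|>s)$ and $\PP(|H_0'|>s)$ are at most $w(s)=2\exp\big(-(s-2k)_+^2/(2+2\sigma^2)\big)$. Their difference is then at most $\sqrt{2d_*w(s)}$, and
$$\frac{a^{2k}}2\le\int_0^\infty2k\,s^{2k-1}\sqrt{2d_*w(s)}\,ds\le(Ck)^{2k}\sqrt{d_*}.$$
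Thus $d_*\ge k^{-Ck}$. For small $c$, the errors $Cp^{-1/6}$ add up to less than half of this. \done

{\noindent\bf Proof of Proposition \ref{sq-upper}.} Suppose that the moments of $\mu$ and $\mu_0$ differ by at most $p^{-5k}$ for all monomials of degree at most $2k$. For a unit vector $v$ we have $\|v\|_1\le\sqrt p$. So the moments of $\sqrt p\,v^\top\X$ up to order $2k$ differ by at most $p^{-3k}$. Under $\mu_0$, the moment of order $2k$ is at most $(2k-1)!!$. Taylor's formula gives
$$e(\xi)\le2p^{-3k}e^{\|\xi\|}+\frac{2\|\xi\|^{2k}}{2^kk!}\le Ce^{-ck}\qquad\text{for }\|\xi\|^2\le k/2 .$$
Apply Lemma \ref{smooth} with $D(t)=Ce^{-ck}$ if $\|t\|_1^2\le k/2$ and $D(t)=4$ otherwise. We obtain $\Delta_m^\sigma(\mu)\le Ce^{-ck}$, which contradicts the hypothesis when $k$ is a large multiple of $\log n$.

The hypothesis is invariant under rotations of $\mu$. So it suffices to query all monomials of degree at most $2k$ with $\tau=p^{-5k}/3$. \done

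\subsection{Proofs of Theorems \ref{power} and \ref{price}}

{\noindent\bf Proof of Theorem \ref{power}.} For fixed $v$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives
$$\PP\big(|\widehat\kappa(v)-\kappa(v)|>s\big)\le2e^{-2n's^2}.$$
The chords are independent of the last $n'$ observations, so the size is at most $\beta$ by a union bound.

In case (a), Theorem \ref{four} gives $\delta:=\delta(\mu)\ge n^{-5/11}$. Since $\kappa\le1$, each chord has $\kappa\ge\delta/2$ with probability at least $\delta/2$. Such a chord therefore exists with probability at least $1-e^{-B\delta/2}$. For the first one, $\widehat\kappa\ge\delta/4$ with probability at least $1-2e^{-n\delta^2/16}$. For $n\ge n_0(\beta)$, the critical value is below $\delta/4$ and $B\delta/2\ge n^{1/11}/16$. This proves (a).

In case (b), let $u>0$ be the absolute difference of the two means, and put $J=\binom Nm$. The covariance of two terms of $T$ is the variance of the conditional expectation of $h$ given their common points and noise variables. It is nonnegative, so $\Var h\le J\Var T\le Ju^2$ under both laws. Let $P,P_0$ be the two laws of $\bm G_m^\sigma$, and let $\bar h$ be the midpoint of the two means. By the Cauchy--Schwarz inequality,
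$$u^2\le\int|dP-dP_0|\int(h-\bar h)^2\,(dP+dP_0)\le2\Delta_m^\sigma(\mu)\Big(2Ju^2+\frac{u^2}2\Big).$$
Hence $\Delta_m^\sigma(\mu)\ge1/(5J)$, and (a) applies. \done

{\noindent\bf Proof of Theorem \ref{price}.} Let $\mu$ be uniform on $M=\lceil e^{3cm}\rceil$ independent uniform points of $\Sp$. After averaging over these points, a sample with distinct indices has the null law. So the average power of the given test is at most $\beta+n^2/M\le\beta+e^{-cm}$.

Let $\mathcal A$ consist of the arrays of standardized inner products of all ordered $m$-tuples of distinct atoms of $\mu$. For large $m$, we have $|\mathcal A|\le e^{4cm^2}$. Consider the test that rejects if some $A\in\mathcal A$ satisfies
$$\|A\|^2\ge m^2/6\qquad\text{and}\qquad\langle\bm G_m^\sigma,A\rangle\ge\|A\|^2/2 .$$
As $p\to\infty$, each $A$ converges in law to an array of $\binom m2$ i.i.d.\ $N(0,1)$ variables. Under $H_0$, the array $\bm G_m^\sigma$ is independent of $\mathcal A$, and its entries converge to i.i.d.\ $N(0,1+\sigma^2)$ variables. So the average size has limit superior at most
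$$\exp\Big(4cm^2-\frac{m^2}{48(1+\sigma^2)}\Big),$$
which tends to zero as $m\to\infty$.

Under $\mu$, with probability at least $1-m^2/M$, we have $\bm G_m^\sigma=A+\sigma(g_{ij})$ for some $A\in\mathcal A$. This $A$ passes both conditions with probability tending to one, as $p\to\infty$ and then $m\to\infty$. Thus $\E\Delta_m^\sigma(\mu)\to1$ in the same limit, and the event $\{\Delta_m^\sigma(\mu)\ge1-\ve\}$ has probability tending to one. Conditionally on this event, the average power of the given test is eventually below $\beta+\ve$. \done

\section{Proof of Theorem \ref{two}}\label{sec-two}

It suffices to prove $\Delta_2(\mu)\le Cp^{-K}$ for an integer $K\ge2$, together with the bound on $\Delta_3^\sigma$ for $\ve<1$. Put $r_*=3K$, and fix an integer $L>2r_*K/\ve$. Let $q$ be a prime between $p/(8L)$ and $p/(4L)$. All statements are for large $p$, and no constant depends on $p$.

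A {\it block} is a random vector $\bm b$ with at most $2q$ coordinates in $[-1,1]$, together with an event $\mathcal C$, called a collision, defined for two independent copies $\bm b,\bm b'$. Put $z_t=b_tb'_t$ outside $\mathcal C$ and $z_t=0$ on $\mathcal C$. The generating function of the block is
\begin{align}\label{gen}
F(v)=\E\prod_t\Big(1+\frac{vz_t}{\sqrt q}\Big).
\end{align}
For every $r\ge2$, Lemma \ref{blocks} provides a {\it positive} and a {\it negative} block of index $r$. For both, $\PP(\mathcal C)\le2q^{-r}$, $|\sum_tz_t|\le C\sqrt q$ and $F(v)=1+\sum_{j\ge1}c_jv^{2j}$, where
\begin{align}\label{coeffs}
|c_j|\le Cq^{j-r}\quad(j<r),\qquad|c_r|\ge1/C,\qquad|c_j|\le C\quad(j\geq r).
\end{align}
The sign of $c_r$ is the sign of the block.

To use a block with {\it weight} $w\in[0,1]$ means to keep it with probability $\sqrt w$ and to replace it by zero otherwise. A collision is then declared only if both copies are kept. The generating function becomes $1+w(F-1)$.

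{\it Step 1: Balancing the blocks.} Let $B>1$ be a large constant, put $\eta=B^{-L}$, and define
$$\beta_j=\eta B^{\,j-r_*+1}\quad(r_*\le j\le L),\qquad\beta_j=\eta B\,q^{-(r_*-j)/2}\quad(1\le j<r_*).$$
Then $\beta_j\le1$ and $B\le\beta_{j+1}/\beta_j\le\sqrt q$.

We concatenate independent blocks. The first, called the {\it base}, is the negative block of index $r_*$ with weight $\eta=\beta_{r_*}/B$. Next, for each $K\le r\le L$ we take a parameter $w_r\in[-\beta_r,\beta_r]$ and use the block of index $r$ and sign $\sgn w_r$ with weight $|w_r|$. The total length is at most $p$, and we pad with zeros to get $\bm b\in[-1,1]^p$. Define $z_t$ block by block. The generating function is the product of those of the blocks, and we write it as
$$\Phi(v)=1+\sum_{j\ge1}\Phi_jv^{2j}.$$
Each $\Phi_j$ is continuous in $(w_K,\dots,w_L)$.

Fix $j\le L$. In the following bounds, $C$ does not depend on $B$. By \eqref{coeffs}, the coefficient of $v^{2j}$ in the factor of index $r\ne j$ has modulus at most $C\beta_r$ if $r<j$, and at most $C\beta_rq^{j-r}$ if $r>j$. Both bounds are at most $C\beta_j/B$. The same holds for the base, including when $j=r_*$. The remaining terms of $\Phi_j$, other than the one from the factor of index $j$, are products of coefficients of lower degree. They are at most $C\beta_{j-1}\le C\beta_j/B$. Therefore
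$$\big|\Phi_j-w_j|c^{(j)}|\big|\le C\beta_j/B\qquad(K\le j\le L),$$
where $c^{(j)}$ is the coefficient $c_j$ of the block of index $j$ in use.

Choose $B$ so large that $\Phi_j>0$ when $w_j=\beta_j$ and $\Phi_j<0$ when $w_j=-\beta_j$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map on a box has a zero if its $j$th coordinate has opposite signs on the two faces orthogonal to the $j$th axis, for every $j$. So we can fix the weights such that
\begin{align}\label{balanced}
\Phi_j=0\quad(K\le j\le L),\qquad|\Phi_j|\le C\beta_j\le Cq^{-K}\quad(1\le j<K).
\end{align}

For higher degrees, use $|1+u|\le\exp(\mathrm{Re}\,u+|u|^2/2)$ to get $|\Phi(v)|\le\exp(C|v|+C|v|^2)$ for complex $v$. Cauchy's estimate on the circle $|v|=\sqrt j$ then gives
\begin{align}\label{tail}
|\Phi_j|\le(C/j)^j\qquad(j\ge1).
\end{align}

{\it Step 2: The law of one angle.} Put $a=p^{-K/(4L)}$. Given $\bm b$, let $\epsilon_1,\dots,\epsilon_p$ be independent signs with means $ab_t$. Let $\mu$ be the law of the vector \eqref{signs}. For two independent copies, put $\omega_t=\epsilon_t\epsilon'_t$. Then
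$$\X^\top\X'=\sum_t\omega_t|U_tU'_t|.$$
The law of this sum does not change if the coordinates of $\bm\omega$ are randomly permuted, and it is the null law if $\bm\omega$ is uniform on $\{\pm1\}^p$.

Given $\bm b$ and $\bm b'$, the $\omega_t$ are independent with means $a^2b_tb'_t$. Replacing these means by $a^2z_t$ changes the law of $\bm\omega$ by at most the probability of a collision in some block, which is $O(q^{-K})$. After this replacement and a random permutation, the mean of $\prod_{t\in A}\omega_t$ is zero if $|A|$ is odd, and is $a^{4j}q^j\Phi_j/\binom p{2j}$ if $|A|=2j$. By Parseval's identity, the chi-square divergence from the uniform law on $\{\pm1\}^p$ is
$$\sum_{1\le j\le p/2}\frac{a^{8j}q^{2j}\Phi_j^2}{\binom p{2j}}\le\sum_{j\ge1}a^{8j}(2j)^{2j}\Phi_j^2\le Cq^{-2K}+\sum_{j>L}(Ca^8)^j\le Cp^{-2K}.$$
Here we used \eqref{balanced} and \eqref{tail}. Hence $\Delta_2(\mu)\le Cp^{-K}$.

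{\it Step 3: Three points.} Put $G=\sqrt p\,\X^\top\X'$ and $\psi(x)=\E\cos(\sqrt p\,x^\top\X')$. Under $\mu$, the product of the cosines of entries $(1,2)$ and $(1,3)$ of $\bm G_3^\sigma$ has mean $e^{-\sigma^2}\E\psi(\X)^2$. Under $\mu_0$, it has mean $e^{-\sigma^2}(\E_{\mu_0}\cos G)^2$. By Step 2,
\begin{align}\label{star}
2\Delta_3^\sigma(\mu)\ge e^{-\sigma^2}\big(\Var\psi(\X)-Cp^{-K}\big).
\end{align}
Let $J$ indicate that the base is kept in the construction of $\X$. Since $\PP(J=1)=\sqrt\eta$ is a constant in $(0,1)$,
\begin{align}\label{var}
\Var\psi(\X)\ge c\,\big(\E[\cos G\mid J=1]-\E[\cos G\mid J=0]\big)^2 .
\end{align}

Let $R,R'\sim\chi_p$ be independent of each other and of everything else, and put $G'=RR'G/p$. Step 2 gives $\E|G|\le2$, so $\E[\,|G-G'|\mid J]=O(p^{-1/2})$. We can write $G'=p^{-1/2}\sum_t\omega_t|g_tg'_t|$ with i.i.d.\ $N(0,1)$ variables $g_t,g'_t$ that are independent of $\bm\omega$ and $J$. With $\theta=2/\pi$, a Taylor expansion of the characteristic function of $|g_tg_t'|$ gives
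$$\E[e^{\ii G'}\mid\bm\omega]=e^{-(1-\theta^2)/2}\prod_te^{\ii\theta\omega_t/\sqrt p}+O(p^{-1/2}),$$
uniformly in $\bm\omega$. Now use $e^{\ii s\omega_t}=(1+\ii\omega_t\tan s)\cos s$ and take expectations. Let $F$ be the generating function of the base before weighting, and put $v=\ii a^2\sqrt q\tan(\theta/\sqrt p)$. Then
$$\E[\cos G\mid J]=\Lambda\big(1+J\sqrt\eta\,(F(v)-1)\big)+O(p^{-1/2}).$$
The error term includes the collisions. The factor $\Lambda$ is $e^{-(1-\theta^2)/2}\cos^p(\theta/\sqrt p)$ times the generating functions of the other blocks at $v$. Since $|v|\asymp a^2\to0$, we have $\Lambda\to e^{-1/2}$.

By \eqref{coeffs}, $F(v)-1=c_{r_*}v^{2r_*}(1+o(1))+O(1/q)$. Moreover, $|v|^{2r_*}\asymp p^{-r_*K/L}$ and $r_*K/L<\ve/2<1/2$. So the difference in \eqref{var} has modulus at least $cp^{-r_*K/L}$. By \eqref{star}, $\Delta_3^\sigma(\mu)\ge cp^{-2r_*K/L}\ge p^{-\ve}$ for large $p$. \done

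\section{Technical results}\label{sec-tech}

\begin{lemma}\label{ks}
For all $v\in\R^p$ and $s\in\R$, we have $e(sv)\le(6+2\|sv\|)\sqrt{\kappa(v)}$.
\end{lemma}

{\noindent\bf Proof of Lemma \ref{ks}.} We may assume that $\|v\|=1$ and $\kappa=\kappa(v)>0$. Let $F$ and $F_0$ be the distribution functions of $\sqrt p\,v^\top\X$ under $\mu$ and $\mu_0$, and put $A=\kappa^{-1/2}$. Integration by parts bounds the integral of $e^{\ii su}$ against $d(F-F_0)$ over $(-A,A]$ by $2\kappa+2A|s|\kappa$. By Chebyshev's inequality, the complement of this interval has mass at most $\kappa$ under $F_0$, and so at most $3\kappa$ under $F$. \done

\begin{lemma}\label{smooth}
Let $\sigma>0$ and $r=m-1$. Suppose that $\E e(\sum_{i\le r}t_i\bm W_i)^2\le D(t)$ for all $t\in\R^r$, whenever the $\bm W_i$ are independent and each has law $\mu$ or $\mu_0$. Then, with $C=C(\sigma)$,
$$\Delta_m^\sigma(\mu)\le C^m\Big(\int_{\R^r}D(t)e^{-\sigma^2\|t\|^2}dt\Big)^{2/5}.$$
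\end{lemma}

{\noindent\bf Proof of Lemma \ref{smooth}.} Change the laws of the $m$ points from $\mu$ to $\mu_0$ one at a time. In one such step, condition on the other points $\bm W_1,\dots,\bm W_r$ and on the noise in the entries among them. The remaining entries form the vector $\bm Y=(\sqrt p\,\bm W_i^\top\X+\sigma g_i)_{i\le r}$. Let $f$ and $f_0$ be its conditional densities when $\X\sim\mu$ and when $\X\sim\mu_0$, and put $h=(f_0-f)_+$. The step costs at most $\E\int h$ in total variation. By Plancherel's identity,
\begin{align}\label{plancherel}
\E\int h^2\le(2\pi)^{-r}\int D(t)e^{-\sigma^2\|t\|^2}dt .
\end{align}

Let $\Sigma=(\bm W_i^\top\bm W_j)_{i,j}+\sigma^2I_r$ and $Q(y)=y^\top\Sigma^{-1}y/4$. For $\X\sim\mu_0$ we have $\E e^{\sqrt p\,u^\top\X}\le e^{\|u\|^2/2}$, and so $\int e^{s^\top y}f_0(y)\,dy\le e^{s^\top\Sigma s/2}$. Averaging over $s\sim N(0,\Sigma^{-1}/2)$ gives $\int f_0e^Q\le2^{r/2}$. Hadamard's inequality gives $\det\Sigma\le(1+\sigma^2)^r$, so $\int e^{-Q/2}\le C^r$. Since $h\le f_0$, H\"older's inequality yields
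$$\int h\le\int h^{4/5}(f_0e^Q)^{1/5}e^{-Q/5}\le\Big(\int h^2\Big)^{2/5}\Big(\int f_0e^Q\Big)^{1/5}\Big(\int e^{-Q/2}\Big)^{2/5}\le C^r\Big(\int h^2\Big)^{2/5}.$$
Take expectations, use Jensen's inequality and \eqref{plancherel}, and sum over the $m$ steps. \done

The next lemma is a second moment argument of the kind used in \cite{DKRS}, written here for the sphere.

\begin{lemma}\label{sq-lemma}
Let $p\ge3$, and suppose that $\mu$ and $\mu_0$ have the same moments up to degree $2k$. Every SQ algorithm that tests $\mu_0$ against the rotations of $\mu$ has $Q/\tau^2\ge\frac13\big(p/(4k)\big)^k$.
\end{lemma}

{\noindent\bf Proof of Lemma \ref{sq-lemma}.} Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $\Sp$, with $P_j(1)=1$. Let $\phi=\sum_j\phi_j$ be the expansion of a query in spherical harmonics, and let $O$ be Haar distributed. The Funk--Hecke formula gives $\E\,\phi(Ox)\phi(Oy)=\sum_j\|\phi_j\|_2^2P_j(x^\top y)$. So $\int\phi(Ox)\,d\mu(x)$ has mean $\int\phi\,d\mu_0$ and variance
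$$\sum_{j\ge1}\|\phi_j\|_2^2\,\E_\mu P_j(\X^\top\X').$$
The terms with $j\le2k$ vanish.

Laplace's formula reads $P_j(t)=\E(t+\ii\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point on $\mathbb S^{p-2}$. The base has modulus at most one. For $j>2k$ this gives
$$|P_j(t)|\le\E(t^2+\zeta^2)^k\le2^{k-1}\big(t^{2k}+\E\zeta^{2k}\big).$$
Both $\E\zeta^{2k}$ and $\E_\mu(\X^\top\X')^{2k}=\E_{\mu_0}(\X^\top\X')^{2k}$ are at most $(k/(p-1))^k$. Hence the variance is at most $\lambda:=(4k/p)^k$.

Let the oracle return the null expectation whenever this is allowed. By Chebyshev's inequality, all $Q$ null answers are allowed under the rotated alternative with probability at least $1-Q\lambda/\tau^2$. The two rejection probabilities differ by at least $1/3$, so $Q\lambda/\tau^2\ge1/3$. \done

The last two lemmas use Weil's bound \cite[Theorem 5.38]{LN}. If $\chi$ is a nontrivial additive character of $\F_\ell$, and $f\in\F_\ell[t]$ has degree at least one and coprime to $\ell$, then $|\sum_t\chi(f(t))|\le(\deg f-1)\sqrt\ell$. The first lemma describes the dual BCH code and is classical; see \cite{ABI}.

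\begin{lemma}\label{bch}
Let $\ell$ be a power of two. Let $f(t)=\sum_{i=1}^ka_it^{2i-1}$ have independent uniform coefficients in $\F_\ell$. For $t\in\F_\ell$, put $\epsilon_t=\pm(-1)^{\operatorname{Tr}f(t)}$, with one independent uniform sign common to all $t$. These signs are uniform and $2k$-wise independent. For two independent copies, the event $\mathcal C=\{f=f'\}$ has probability $\ell^{-k}$. On $\mathcal C$ all products $\epsilon_t\epsilon'_t$ are equal, and outside $\mathcal C$ we have $|\sum_t\epsilon_t\epsilon'_t|\le2k\sqrt\ell$.
\end{lemma}

{\noindent\bf Proof of Lemma \ref{bch}.} Let $1\le|A|\le2k$. The mean of $\prod_{t\in A}\epsilon_t$ is zero unless $|A|$ is even and $\sum_{t\in A}t^j=0$ for all odd $j<2k$. By squaring, these sums would then vanish for all $1\le j\le2k$. This contradicts the invertibility of the Vandermonde matrix of the nonzero elements of $A$. The last claim is Weil's bound, since $f-f'$ has odd degree when it is nonzero. \done

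The positive block below rests on a family of sets that satisfy one more linear relation than was imposed on them. It is suggested by the families of exponential sums with constant determinant studied by Katz \cite{Katz}.

\begin{lemma}\label{blocks}
Fix $r\ge2$ and a sign. For all large primes $q$, there is a block with $\PP(\mathcal C)\le2q^{-r}$ and $|\sum_tz_t|\le C\sqrt q$, whose generating function \eqref{gen} is even, satisfies \eqref{coeffs}, and has $c_r$ of the given sign. The constants depend only on $r$.
\end{lemma}

{\noindent\bf Proof of Lemma \ref{blocks}.} Both blocks contain an independent global sign, so $F$ is even. The bound on $\sum_tz_t$ implies that $|F|\le C$ on the unit disk, and hence that $|c_j|\le C$ for all $j$. Expanding the product in \eqref{gen} gives
\begin{align}\label{cj}
c_j=q^{-j}\sum_{|A|=2j}\Big\{\Big(\E\prod_{t\in A}b_t\Big)^2-\E\Big[\mathbf 1_{\mathcal C}\prod_{t\in A}b_tb'_t\Big]\Big\}.
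\end{align}

{\it The negative block.} Take the signs of Lemma \ref{bch} with $k=r$ and $q\le\ell<2q$. For $1\le j\le r$, formula \eqref{cj} gives $c_j=-q^{-j}\ell^{-r}\binom\ell{2j}$. All the claims follow.

{\it The positive block.} We start with a count. Fix $k\ge r$, signs $s_1,\dots,s_k$ and $y\in\F_q^r$. Then
\begin{align}\label{bezout}
\#\Big\{(t_1,\dots,t_k)\in\F_q^k\text{ distinct}:\ \sum_ls_lt_l^i=y_i\text{ for }1\le i\le r\Big\}\le r!\,q^{k-r}.
\end{align}
Indeed, fix $t_{r+1},\dots,t_k$. The Jacobian in the other variables is $\pm r!$ times a nonzero Vandermonde determinant. So the solutions are isolated, and B\'ezout's theorem allows at most $r!$ of them.

Sort the subsets $A\subset\F_q$ of size $2r$ into classes according to the vector $u\in\F_q^r$ with $u_i=(2r)^{-1}\sum_{t\in A}t^i$. Call $u$ {\it bad} if there are a nonempty set $A'$ with $|A'|<r$ and signs $s_t$ such that
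\begin{align}\label{relation}
\sum_{t\in A'}s_t(t^i-u_i)=0\qquad\text{for }1\le i\le r .
\end{align}
In that case $\sum s_t\ne0$, since otherwise a Vandermonde matrix would be singular. So $A'$ and the signs determine $u$, and there are $O(q^{r-1})$ bad vectors. By \eqref{bezout}, their classes contain $O(q^{2r-1})$ sets in all. Hence there is a vector $u$ that is not bad and whose class $\mathcal A$ has at least $q^r/(2(2r)!)$ members.

We now find the extra relation. Put $E_A(T)=\prod_{t\in A}(1-tT)$ and fix $A_0\in\mathcal A$. For $A\in\mathcal A$, Newton's identities show that $T^{r+1}$ divides $E_A-E_{A_0}$. This difference has degree at most $2r$, so it lies in a fixed space of dimension $r$. As $q>2r+1$, we may take the logarithm of $E_A/E_{A_0}$ modulo $T^{2r+2}$. We obtain
$$-\sum_{i=r+1}^{2r+1}\frac{T^i}i\Big(\sum_{t\in A}t^i-\sum_{t\in A_0}t^i\Big)\equiv\frac{E_A-E_{A_0}}{E_{A_0}}\pmod{T^{2r+2}}.$$
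The left side has $r+1$ coefficients, and the right side lies in a fixed space of dimension at most $r$. So some nonzero linear combination of $t^{r+1},\dots,t^{2r+1}$ has the same sum over every $A\in\mathcal A$. Subtracting a constant gives a polynomial $h$, of degree between $r+1$ and $2r+1$, whose sum over every $A\in\mathcal A$ is zero.

Let $\mathcal V$ be the span of $t-u_1,\dots,t^r-u_r$ and $h$. It has dimension $r+1$ and contains no nonzero constant. Let $f$ be uniform on $\mathcal V$, and put
$$b_t=\pm\cos\big(2\pi f(t)/q\big),\quad t\in\F_q,\qquad\mathcal C=\{f'=\pm f\},$$
where the sign in $b_t$ is the global one. Then $\PP(\mathcal C)\le2q^{-r-1}$. Outside $\mathcal C$, Weil's bound for $f+f'$ and $f-f'$ gives $|\sum_tb_tb'_t|\le2r\sqrt q$.

The collision terms in \eqref{cj} contribute at most $2q^{j-r-1}$ in absolute value. For $|A|=2j$,
$$\E\prod_{t\in A}b_t=4^{-j}\,\#\Big\{s\in\{\pm1\}^A:\ \sum_{t\in A}s_tf(t)=0\text{ for all }f\in\mathcal V\Big\}.$$
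Every $s$ counted here satisfies \eqref{relation} with $A'=A$. So this expectation vanishes if $2j<r$. If $r\le2j<2r$, then by \eqref{bezout} it is nonzero for only $O(q^{2j-r})$ sets $A$. Thus $|c_j|\le Cq^{j-r}$ for $j<r$. Finally, the expectation is at least $4^{-r}$ for every $A\in\mathcal A$. Hence $c_r\ge16^{-r}/(2(2r)!)-2/q\ge1/C$. \done

\begin{thebibliography}{99}

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. {\em J. Algorithms}, 7:567--583, 1986.

\bibitem{BKW} A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. {\em J. ACM}, 50:506--519, 2003.

\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In {\em Conference on Learning Theory}, 2021.

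\bibitem{CFJ} T.~Cai, J.~Fan, and T.~Jiang. Distributions of angles in random packing on spheres. {\em J. Mach. Learn. Res.}, 14:1837--1864, 2013.

\bibitem{CGW} F.~R.~K. Chung, R.~L. Graham, and R.~M. Wilson. Quasi-random graphs. {\em Combinatorica}, 9:345--362, 1989.

\bibitem{CCF} J.~A. Cuesta-Albertos, A.~Cuevas, and R.~Fraiman. On projection-based tests for directional and compositional data. {\em Stat. Comput.}, 19:367--380, 2009.

\bibitem{CPV1} C.~Cutting, D.~Paindaveine, and T.~Verdebout. Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. {\em Ann. Statist.}, 45:1024--1058, 2017.

\bibitem{CPV2} C.~Cutting, D.~Paindaveine, and T.~Verdebout. Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 58:567--602, 2022.

\bibitem{DKRS} I.~Diakonikolas, D.~Kane, L.~Ren, and Y.~Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. In {\em Advances in Neural Information Processing Systems}, 2023.

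\bibitem{DKS} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In {\em Symposium on Foundations of Computer Science}, 2017.

\bibitem{FG} V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries. In {\em Innovations in Theoretical Computer Science}, 2017.

\bibitem{FGRVX} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. {\em J. ACM}, 64(2), 2017.

\bibitem{Gine} E.~Gin\'e. Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. {\em Ann. Statist.}, 3:1243--1266, 1975.

\bibitem{HRV} M.~Hubert, P.~J. Rousseeuw, and K.~Vanden Branden. ROBPCA: a new approach to robust principal component analysis. {\em Technometrics}, 47:64--79, 2005.

\bibitem{JV} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

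\bibitem{JP1} T.~Jiang and T.~Pham. Asymptotic analysis of high-dimensional uniformity tests under heavy-tailed alternatives. arXiv:2506.00393, 2025.

\bibitem{JP2} T.~Jiang and T.~Pham. Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444, 2025.

\bibitem{Katz} N.~M. Katz. On the monodromy groups attached to certain families of exponential sums. {\em Duke Math. J.}, 54:41--56, 1987.

\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. {\em J. ACM}, 45:983--1006, 1998.

\bibitem{Kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. {\em Amer. Math. Monthly}, 104:545--550, 1997.

\bibitem{LN} R.~Lidl and H.~Niederreiter. {\em Finite Fields}. Cambridge University Press, second edition, 1997.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.}, 18:1269--1283, 1990.

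\bibitem{Pham} T.~Pham. Exact detection threshold of the packing test. arXiv:2608.00445, 2026.

\bibitem{TV} Y.~S. Tan and R.~Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. In {\em Conference on Learning Theory}, 2018.

\bibitem{ZSWB} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In {\em Conference on Learning Theory}, 2022.

\end{thebibliography}

\end{document}
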